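\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\err}{L_{\mathcal{D}}^{0-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\fedavg}{\texttt{FedAvg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{Balance Matters: A Short Proof of the Test Error Bound\\ for Federated Two-Layer CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
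Jhunjhunwala, Sharma, Xu and Joshi bounded the test error of a two-layer ReLU convolutional neural network (CNN) trained with FedAvg in terms of the signal-to-noise ratio, the data heterogeneity, the number of local steps and the number of filters that are misaligned at initialization. We give a short, self-contained proof of both parts of their theorem, and of the training guarantee that accompanies it, under weaker conditions. The proof follows one number per training sample, its accumulated loss derivative. These numbers stay within a constant factor of each other. A local step preserves this property by a two-case check, and server averaging preserves it by convexity. The upper bound on the test error then follows from Markov's inequality, and the lower bound from the fact that the odd part of the network is linear. The results hold without a limit on the number of rounds, with constants independent of the numbers of clients and local steps.
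\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients train a common model by running gradient steps on their own data and periodically averaging the results, a procedure known as \fedavg{} \citep{mcmahan}. Heterogeneous client data can hurt the resulting model, and experiments show that a pre-trained initialization removes much of the damage \citep{chen,nguyen}. \citet{jsxj} proposed an explanation for two-layer CNNs. Their main theorem (Theorem~2 there) locates the transition between harmful and benign overfitting. On the benign side it gives a test error bound in which heterogeneity acts only through the filters that initially point away from the signal.

Their proof extends the centralized analysis of \citet{kou-benign} and uses more than thirty lemmas. It bounds the coefficients of every filter logarithmically up to a horizon $T^*$. Inside that induction, it shows that the loss derivatives of any two samples are comparable at every step, even on different clients. Convergence is then obtained in two stages with the help of a reference network, and the lower bound from a Gaussian shift and a total variation estimate. This raises the question:
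\begin{center}
\emph{How much of the \fedavg{} trajectory must one control to bound its test error?}
\end{center}

\noindent\textbf{Our contributions.} We show that it suffices to keep one vector in $\mathbb{R}^n$ inside one convex cone.
\begin{enumerate}[leftmargin=*]
\item We prove that the \emph{accumulated} loss derivatives of the samples are comparable at all times (Lemma~\ref{lem:balance}). The interference that a sample receives from the others is then a small fraction of its own contribution. We need neither a horizon, nor a logarithmic coefficient bound, nor a uniform comparison of the loss derivatives at each step.
\item We obtain the training guarantee (Theorem~\ref{thm:train}) by counting the rounds with large loss.
\item We recover the test error upper bound, including its dependence on alignment, heterogeneity and local steps (Theorem~\ref{thm:test}). Heterogeneity enters as the number of pairs of oppositely labelled samples that can be formed within clients.
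\item We prove the lower bound by reflecting the test point through the origin. This raises the constant from $0.1$ to $0.2$, and shows that under Gaussian initialization the exponent in the upper bound has the right order.
\end{enumerate}
The only outside results used are textbook inequalities.

\medskip
\noindent\textbf{Related Work.} The setting and the theorems that we reprove are due to \citet{jsxj}; all comparisons refer to the arXiv version of that paper. The signal-noise decomposition comes from \citet{cao}. Comparing loss derivatives across samples goes back to \citet{chatterji}. \citet{kou-benign} carried this out for ReLU CNNs by a two-case induction, and showed that initially active filters stay active, a fact that we also prove and use. \citet{meng} analyze XOR data by comparison with virtual sequences, and a recent preprint \citep{decentral} studies decentralized training of two-layer ReLU CNNs, including periodic local updates.

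The closest precedent for our invariant is the ``automatic balance'' lemma of \citet{kou-implicit}. For centralized gradient descent on nearly orthogonal data, it compares the coefficients of individual neurons up to a constant factor for all time. That paper treats neither local steps nor test error. The cone itself is the uniformity condition that \citet{frei} establish for KKT points of margin maximization and use to prove benign overfitting. What we add is that balance, once stated for one number per sample, passes through federated averaging at no cost and yields the whole theorem, heterogeneity term included. The identity behind our lower bound is folklore; \citet{lyu} use a similar symmetrization to study margins on symmetric data. Our count of rounds is in the spirit of the perceptron mistake bound.

\section{Problem Setup}
We use the model of \citet{jsxj}. Write $[n]=\{1,\dots,n\}$, $\nrm{\cdot}$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function.

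\paragraph{Data-Generation Model.} Fix a signal $\bmu\in\mathbb{R}^d$ and let $\bP$ be the orthogonal projection onto $\bmu^\perp$. A sample $(\bx,y)\sim\mathcal{D}$ has a uniform label $y\in\{\pm1\}$ and two patches $\bx(1),\bx(2)$. In random order, these are $y\bmu$ and an independent noise vector $\bxi\sim\mathcal{N}(\mathbf{0},\sigma_p^2\bP)$. The signal-to-noise ratio is $\snr:=\nrm{\bmu}/(\sigma_p\sqrt d)$.

\paragraph{Measure of Data Heterogeneity.} We draw independent samples $(\bx_i,y_i)$, $i\in[n]$, with noise vectors $\bxi_i$. They are divided among $K$ clients into sets $I_1,\dots,I_K$ of size $N=n/K$, in a way that may depend on the data. With $D_{j,k}:=\{i\in I_k:y_i=j\}$, put
\[
h:=\frac1n\sum_{k=1}^K\min\big(|D_{+1,k}|,|D_{-1,k}|\big)\in[0,1/2].
\]

\paragraph{Two-Layer CNN.} The network has filters $\bw_{j,r}\in\mathbb{R}^d$, $j\in\{\pm1\}$, $r\in[m]$, and output
\[
f(\bW,\bx)=F_{+1}-F_{-1},\qquad
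F_j=\frac1m\sum_{r=1}^m\Big[\sigma(\ip{\bw_{j,r}}{\bx(1)})+\sigma(\ip{\bw_{j,r}}{\bx(2)})\Big].
\]
Here $\sigma(z)=\max(z,0)$ and $\sigma'(z)=\mathbf{1}(z\ge0)$. A filter $\bw$ is \emph{active} on $\mathbf{v}$ if $\ip{\bw}{\mathbf{v}}\ge0$.

\paragraph{FL Training and Test Objectives.} With $\ell(z)=\log(1+e^{-z})$, the local and global losses are $L_k(\bW)=\frac1N\sum_{i\in I_k}\ell(y_if(\bW,\bx_i))$ and $L=\frac1K\sum_kL_k$. The test error is $\err(\bW)=\mathbb{P}_{(\bx,y)\sim\mathcal{D}}(y\ne\mathrm{sign}f(\bW,\bx))$.

\paragraph{The FedAvg Algorithm.} The initial filters $\bw_{j,r}^{(0)}$ are drawn independently from $\mathcal{N}(\mathbf{0},\sigma_0^2\mathbf{I}_d)$. Round $t\ge0$ consists of local steps $s=0,\dots,\tau-1$ and one averaging step:
\[
\bW_k^{(t,0)}=\bW^{(t)},\qquad
\bW_k^{(t,s+1)}=\bW_k^{(t,s)}-\eta\nabla L_k(\bW_k^{(t,s)}),\qquad
\bW^{(t+1)}=\frac1K\sum_{k}\bW_k^{(t,\tau)}.
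\]

\section{Main Results}
We first recall filter alignment and introduce the quantities that the proof follows. We then state the two theorems and the lemmas behind them. All proofs are in the appendices.

\subsection{Filter Alignment at Initialization}
\begin{definition}[\citealp{jsxj}]
Filter $(j,r)$ is \emph{aligned} if $\ip{\bw_{j,r}}{j\bmu}\ge0$. We write $A_j$ for the set of $r\in[m]$ such that $(j,r)$ is aligned at initialization.
\end{definition}
Alignment, heterogeneity and local steps enter the bounds through
\[
\theta:=h+\frac{1-h}{\tau}\in(0,1],\qquad
\theta_j:=\frac{|A_j|}{m}+\Big(1-\frac{|A_j|}{m}\Big)\theta .
\]

\subsection{Signal Noise Decomposition by Accumulated Loss Derivatives}
Dividing the inputs by $\sigma_p\sqrt d$, multiplying the weights by $\sigma_p\sqrt d$ and multiplying $\eta$ by $\sigma_p^2d$ changes no network output along the trajectory. Condition~\ref{cond} and both theorems are stated in a form invariant under this rescaling. In all other statements and in all proofs we therefore assume
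\[
\sigma_p^2d=1,\qquad\text{so that}\qquad\nrm{\bmu}=\snr .
\]
Let $\lambda:=\eta\sigma_p^2d/(nm)$ and $g(z):=-\ell'(z)=1/(1+e^z)$. For $i\in I_k$ define the local margin $z_i^{(t,s)}:=y_if(\bW_k^{(t,s)},\bx_i)$, put $g_i^{(t,s)}:=g(z_i^{(t,s)})\in(0,1)$, and set
\[
a_i^{(t)}:=\lambda\sum_{t'<t}\sum_{s<\tau}g_i^{(t',s)},\qquad
b_i^{(t,s)}:=a_i^{(t)}+K\lambda\sum_{s'<s}g_i^{(t,s')} .
\]
The vectors $a^{(t)},b^{(t,s)},g^{(t,s)}\in\mathbb{R}^n$ collect the samples of all clients. They satisfy
\begin{equation}\label{eq:rec}
b^{(t,0)}=a^{(t)},\qquad b^{(t,s+1)}=b^{(t,s)}+K\lambda g^{(t,s)},\qquad
a^{(t+1)}=\Big(1-\frac1K\Big)a^{(t)}+\frac1Kb^{(t,\tau)} .
\end{equation}

\begin{proposition}\label{prop:dec}
Filter $(j,r)$ of $\bW_k^{(t,s)}$ can be written, with coefficients that depend on the filter, as
\[
\bw_{j,r,k}^{(t,s)}=\bw_{j,r}^{(0)}+j\sum_{i=1}^n\big(\gamma_i\bmu+\rho_iy_i\bxi_i\big),\qquad 0\le\gamma_i,\rho_i\le b_i^{(t,s)} .
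\]
Suppose that $i\in I_k$ or $s=0$, and that filter $(j,r)$ was active on $\bxi_i$ in every earlier step of the client holding $i$. Then $\rho_i=b_i^{(t,s)}$.
\end{proposition}

\subsection{Training Loss Convergence and Test Error Guarantee}
\begin{condition}\label{cond}
Let $n,m\ge2$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C$:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*,itemsep=0pt]
\item\label{c:d} $d\ge C\max\{n\nrm{\bmu}^2/\sigma_p^2,\ n^2\log(nm/\delta)\}$;
\item\label{c:mn} $m\ge C\log(n/\delta)$ and $n\ge C\log(m/\delta)$;
\item\label{c:init} $0<\sigma_0\le\sqrt n/(C\sigma_pd\tau)$;
\item\label{c:mu} $\nrm{\bmu}\ge\sigma_p$;
\item\label{c:eta} $0<\eta\le Nm/(\sigma_p^2d)$, that is, $0<K\lambda\le1$.
\end{enumerate}
\end{condition}
These requirements follow from Assumptions~1--5 of \citet{jsxj}, which are the exact form of their Condition~1. We have dropped the horizon $T^*$ and the factors $\log(T^*\tau)$, and we allow a larger learning rate. Define
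\[
T_1:=\Big\lceil\frac1{\lambda\tau}\Big\rceil=\Big\lceil\frac{mn}{\eta\sigma_p^2d\tau}\Big\rceil .
\]

\begin{theorem}[Training Loss Convergence]\label{thm:train}
Under Condition~\ref{cond}, the following holds with probability at least $1-\delta$. For every $\epsilon\in(0,1]$, at most $1+1600\log(e/\epsilon)/(\lambda\epsilon)$ rounds $t$ have $L(\bW^{(t)})>\epsilon$. In particular, $L(\bW^{(T)})\le\epsilon$ for some $T\ge T_1$ with
\[
T=\mathcal{O}\Big(\frac{mn}{\eta\sigma_p^2d\tau}\Big)+\mathcal{O}\Big(\frac{mn\log(e/\epsilon)}{\eta\sigma_p^2d\,\epsilon}\Big).
\]
\end{theorem}

\begin{theorem}[Test Error Bound]\label{thm:test}
There are absolute constants $c_1,c_2,c_3>0$ such that, under Condition~\ref{cond} and on the same event, every $T\ge T_1$ satisfies
\begin{equation}\label{eq:two}
\frac12\Phi\big(-c_1\sqrt{nd}\,\snr^2\big)\ \le\ \err(\bW^{(T)})\ \le\ \frac{\sqrt2}{2}\sum_{j\in\{\pm1\}}\exp\big(-2c_2\,nd\,\theta_j^2\,\snr^4\big).
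\end{equation}
Moreover:
\begin{enumerate}[leftmargin=*]
\item If $\snr^2\le1/(4c_1\sqrt{nd})$, then $\err(\bW^{(T)})\ge0.2$.
\item If $\snr^2\ge c_3/\sqrt{nd}$, then
\[
\err(\bW^{(T)})\le\frac12\sum_{j\in\{\pm1\}}\exp\Big(-c_2\,nd\,\big[\theta_j\snr^2\big]^2\Big)
\le\frac12\sum_{j\in\{\pm1\}}\exp\Big(-\frac nd\big[\theta_j\snr^2\big]^2\Big).
\]
\end{enumerate}
\end{theorem}
The last expression is the bound displayed in Theorem~2 of \citet{jsxj}. The middle one is the stronger form reached in their appendix, since $nd\,\snr^4=n\nrm{\bmu}^4/(\sigma_p^4d)$. We have not optimized the constants.

\subsection{Impact of Balance on Signal Learning and Noise Memorization}
Fix $R:=100$ and $\kappa:=1/(20R)$. Let $S_i$ be the set of $r\in[m]$ such that $\bw_{y_i,r}^{(0)}$ is active on $\bxi_i$. The randomness of the training data and of the initialization is used only in the next lemma.

\begin{lemma}\label{lem:event}
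Under Condition~\ref{cond}, with probability at least $1-\delta$, for all $i,j,r$:
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=*,itemsep=0pt]
\item\label{e:data} $\sum_{i'}|\ip{\bxi_i}{\bxi_{i'}}-\mathbf{1}(i=i')|\le\kappa$ and $n\nrm{\bmu}^2\le\kappa$;
\item\label{e:init} $|\ip{\bw_{j,r}^{(0)}}{\bxi_i}|\le\kappa$, \ $|\ip{\bw_{j,r}^{(0)}}{\bmu}|\le\kappa n\nrm{\bmu}^2/\tau\le\kappa$, \ and $\nrm{\bw_{j,r}^{(0)}}\le\kappa\sqrt n/\tau$;
\item\label{e:count} each label occurs at least $n/3$ times, and $|S_i|\ge m/3$;
\item\label{e:align} $|A_j|\ge m/3$.
\end{enumerate}
\end{lemma}

The next three lemmas are deterministic and assume only \ref{e:data}--\ref{e:count} and $K\lambda\le1$. The first says that training never leaves the convex cone
\[
\cone:=\{u\in[0,\infty)^n:\ u_i\le Ru_{i'}\text{ for all }i,i'\}.
\]

\begin{lemma}[Balance]\label{lem:balance}
For all $t\ge0$ and $0\le s<\tau$ we have $b^{(t,s)}\in\cone$; in particular $a^{(t)}\in\cone$. For $i\in I_k$ and $r\in S_i$, the filter $\bw_{y_i,r,k}^{(t,s)}$ is active on $\bxi_i$. Finally, for every $i$,
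\begin{equation}\label{eq:margin}
\tfrac14b_i^{(t,s)}-1\le z_i^{(t,s)}\le2b_i^{(t,s)}+1 .
\end{equation}
\end{lemma}

A single number, $\alpha_T:=\min_ia_i^{(T)}$, therefore sets the scale of both the signal and the noise in the global model.

\begin{lemma}[Signal Learning]\label{lem:signal}
Let $T\ge T_1$. Then $\alpha_T\ge1/(25\tau)$. With $\vartheta=1$ for $r\in A_j$ and $\vartheta=\theta$ for $r\notin A_j$,
\[
\frac{\vartheta}{12R^2}\,n\alpha_T\nrm{\bmu}^2\le\ip{\bw_{j,r}^{(T)}}{j\bmu}\le2R\,n\alpha_T\nrm{\bmu}^2 .
\]
\end{lemma}

\begin{lemma}[Noise Memorization]\label{lem:noise}
Let $T\ge T_1$ and $\overline{\bw}^{(T)}:=\frac1m\sum_{j,r}j\bw_{j,r}^{(T)}$. Then
\[
\max_{j,r}\nrm{\bP\bw_{j,r}^{(T)}}\le3R\,\alpha_T\sqrt n,\qquad
\nrm{\bP\overline{\bw}^{(T)}}\ge\tfrac18\alpha_T\sqrt n .
\]
\end{lemma}

On a test point the signal thus contributes about $n\alpha_T\snr^2$, and the noise about $\alpha_T\sqrt{n/d}$. The scale $\alpha_T$ cancels from their ratio $\sqrt{nd}\,\snr^2$, so its growth rate is never needed.

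\subsection{Impact of the Initial Alignment}
Under Gaussian initialization, \ref{e:align} gives $\theta_j\in[1/3,1]$. In the benign regime, \eqref{eq:two} then shows that the test error is $\exp(-\Theta(nd\,\snr^4))$. The proof of \eqref{eq:two} does not use \ref{e:align}, which serves only to remove the factor $\sqrt2$ in part~2. Hence \eqref{eq:two} holds for any initialization for which \ref{e:data}--\ref{e:count} hold, whatever the sets $A_j$ are. If all filters of such an initialization are aligned, then $\theta_j=1$ and the bound depends on neither $h$ nor $\tau$. This is the mechanism that \citet{jsxj} propose for the benefit of pre-training.

\section{Conclusion and Future Work}
The training and test guarantees for \fedavg{} in this model follow from one invariant: the accumulated loss derivatives lie in a fixed convex cone. Our argument uses that every sample is updated in every round and that all labels are clean. It would be interesting to find a comparable invariant for partial client participation or label noise.

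\appendix

\section{Preliminaries}

\subsection{Proof of Proposition~\ref{prop:dec}}
Step $(t,s)$ of client $k$ adds to its filter $\bw=\bw_{j,r,k}^{(t,s)}$ the vector
\begin{equation}\label{eq:step}
jK\lambda\sum_{i\in I_k}g_i^{(t,s)}\Big[\sigma'(\ip{\bw}{y_i\bmu})\,\bmu+\sigma'(\ip{\bw}{\bxi_i})\,y_i\bxi_i\Big].
\end{equation}
At the end of a round, the server adds up the updates of all clients and divides by $K$. So $\gamma_i$ and $\rho_i$ arise from the sum defining $b_i^{(t,s)}$ by deleting the terms whose factor $\sigma'$ is zero and, if $i\notin I_k$, the terms of the current round. Both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:event}}
Let $\Lambda=\log(nm/\delta)$, so that $d\ge C\Lambda$. We use the tail bounds $\mathbb{P}(|\mathcal{N}(0,1)|>x)\le2e^{-x^2/2}$ and, for $0<x<1$, $\mathbb{P}(|\chi_q^2-q|>xq)\le2e^{-qx^2/8}$. For an inner product with $\bxi_i$ we first condition on $\bxi_i$. By a union bound, with probability at least $1-\delta/2$, for all $i,i',j,r$,
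\begin{align*}
|\ip{\bxi_i}{\bxi_{i'}}-\mathbf{1}(i=i')|&=\mathcal{O}(\sqrt{\Lambda/d}),&
|\ip{\bw_{j,r}^{(0)}}{\bxi_i}|&=\mathcal{O}(\sigma_0\sqrt\Lambda),\\
|\ip{\bw_{j,r}^{(0)}}{\bmu}|&=\mathcal{O}\big(\sigma_0\nrm{\bmu}\sqrt{\log(m/\delta)}\big),&
\nrm{\bw_{j,r}^{(0)}}&=\mathcal{O}(\sigma_0\sqrt d).
\end{align*}
In our units, \ref{c:d}--\ref{c:mu} give
\[
n\sqrt{\Lambda/d}\le C^{-1/2},\qquad n\nrm{\bmu}^2\le C^{-1},\qquad \log(m/\delta)\le n,\qquad
\sigma_0\le\frac{\sqrt{n/d}}{C\tau}\le\frac{\sqrt n\,\nrm{\bmu}}{C\tau}.
\]
Substituting yields \ref{e:data} and \ref{e:init} for large $C$. Each count in \ref{e:count} and \ref{e:align} is $\mathrm{Binomial}(q,1/2)$ with $q=n$ or $q=m$. By Hoeffding's inequality it is below $q/3$ with probability at most $e^{-q/18}$. Finally, $2e^{-n/18}+(n+2)e^{-m/18}\le\delta/2$ by \ref{c:mn}. \qed

\section{Training Error Convergence of FedAvg}

\subsection{One Step in the Cone}
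\begin{lemma}\label{lem:step}
Let $u\in\cone$ and $\nu\in[0,1]$, and suppose that $u_i/4-1\le z_i\le2u_i+3$ for all $i$. Then $(u_i+\nu g(z_i))_{i\in[n]}\in\cone$.
\end{lemma}
\begin{proof}
Fix $i,i'$. If $u_i\le Ru_{i'}-1$, then $u_i+\nu g(z_i)\le Ru_{i'}$, which suffices. Otherwise
\[
z_i>25u_{i'}-5/4\ge z_{i'}-17/4 .
\]
The function $g$ is decreasing, and $g(z-x)\le e^xg(z)$ for $x\ge0$. Hence $g(z_i)\le e^{17/4}g(z_{i'})\le Rg(z_{i'})$. Multiply this by $\nu$ and add $u_i\le Ru_{i'}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}}
We use induction on $(t,s)$ in chronological order, starting from $b^{(0,0)}=0\in\cone$. Suppose that $b:=b^{(t,s)}\in\cone$ and that the activity claim holds at all earlier steps. Fix $i\in I_k$ and a filter $\bw=\bw_{j,r,k}^{(t,s)}$. All its coefficients in Proposition~\ref{prop:dec} lie in $[0,Rb_i]$. Since the noise vectors are orthogonal to $\bmu$ and $\kappa R=1/20$, \ref{e:data} gives
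\begin{equation}\label{eq:pre}
\big|\ip{\bw-\bw_{j,r}^{(0)}}{\bxi_i}-jy_i\rho_i\big|\le\frac{b_i}{20},\qquad
0\le\ip{\bw-\bw_{j,r}^{(0)}}{j\bmu}\le\frac{b_i}{20}.
\end{equation}
If $j=y_i$ and $r\in S_i$, then $\rho_i=b_i$ by the induction hypothesis, so $\ip{\bw}{\bxi_i}\ge\frac{19}{20}b_i\ge0$. This is the activity claim at $(t,s)$. Using also $|S_i|\ge m/3$, \ref{e:init} and \eqref{eq:pre}, the two scores of client $k$ on $\bx_i$ satisfy
\[
\tfrac{19}{60}b_i\le F_{y_i}\le\tfrac{11}{10}b_i+2\kappa,\qquad
0\le F_{-y_i}\le\tfrac1{20}b_i+2\kappa .
\]
Subtracting gives \eqref{eq:margin}. By \eqref{eq:rec} and Lemma~\ref{lem:step} with $\nu=K\lambda$, we get $b^{(t,s+1)}\in\cone$. If $s+1=\tau$, then $b^{(t+1,0)}=a^{(t+1)}$ is a convex combination of $b^{(t,0)}$ and $b^{(t,\tau)}$, so it also lies in $\cone$. \qed

\subsection{Proof of Theorem~\ref{thm:train}}
Work on the event of Lemma~\ref{lem:event}. The mean $\bar a^{(t)}=\frac1n\sum_ia_i^{(t)}$ starts at $0$ and is nondecreasing. Consider a round with $L(\bW^{(t)})>\epsilon$.

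All margins are at least $-1$ by \eqref{eq:margin}, and for $z\ge-1$ we have $\ell(z)\le e^{-z}=(1+e^{-z})g(z)\le4g(z)$. The first local step alone therefore gives
\[
\bar a^{(t+1)}-\bar a^{(t)}\ge\frac\lambda n\sum_ig_i^{(t,0)}\ge\frac{\lambda\epsilon}4 .
\]
On the other hand, some sample $i$ has loss above $\epsilon$, so $z_i^{(t,0)}<\log(1/\epsilon)$. Then $a_i^{(t)}<4\log(e/\epsilon)$ by \eqref{eq:margin}, and $\bar a^{(t)}<4R\log(e/\epsilon)$ because $a^{(t)}\in\cone$.

The number $B$ of such rounds thus satisfies $B\le1+16R\log(e/\epsilon)/(\lambda\epsilon)$. One of the rounds $T_1,\dots,T_1+B$ has loss at most $\epsilon$. Since $\lambda\le1$, the additive constants are absorbed in the stated bound on $T$. \qed

\section{Proof of Theorem~\ref{thm:test}}

\subsection{Proof of Lemma~\ref{lem:signal}}
For $t<T_1$ we have $a_i^{(t)}\le\lambda\tau t<1$. Hence $z_i^{(t,0)}\le3$ by \eqref{eq:margin}, and $g_i^{(t,0)}\ge1/25$. It follows that $\alpha_T\ge\lambda T_1/25\ge1/(25\tau)$.

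Fix a filter $(j,r)$ and put
\[
\Gamma^{(t)}:=\frac{\ip{\bw_{j,r}^{(t)}-\bw_{j,r}^{(0)}}{j\bmu}}{\nrm{\bmu}^2},\qquad
Q^{(t)}:=\sum_{i:\,y_i=j}a_i^{(t)} .
\]
Write $\Delta\Gamma$ and $\Delta Q$ for their increments in round $t$. By \eqref{eq:step}, $\ip{\bw_{j,r,k}^{(t,s)}}{j\bmu}$ is nondecreasing in $s$, and
\begin{equation}\label{eq:dgamma}
\Delta\Gamma=\lambda\sum_{k}\sum_{i\in I_k}\sum_{s<\tau}g_i^{(t,s)}\,\sigma'\big(\ip{\bw_{j,r,k}^{(t,s)}}{y_i\bmu}\big).
\end{equation}
We bound this sum from below in three ways.

\emph{(a) If the filter is aligned at the start of round $t$, then $\Delta\Gamma\ge\Delta Q$.} The filter stays aligned on every client, so every term with $y_i=j$ is present in \eqref{eq:dgamma}.

\emph{(b) If $t<T_1$, then $\Delta\Gamma\ge\lambda n/75\ge\Delta Q/(75\tau)$.} At $s=0$ all clients hold the same filter, which is active on $\bmu$ or on $-\bmu$. So at least $n/3$ samples each contribute at least $\lambda/25$. Also $\Delta Q\le\lambda n\tau$.

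\emph{(c) If $t<T_1$, then $\Delta\Gamma\ge h\,\Delta Q/R^2$.} Let $u^{(s)}:=b^{(t,s)}-a^{(t)}$. Since $0\le a_i^{(t)}<1$, \eqref{eq:margin} gives $u_i^{(s)}/4-1\le z_i^{(t,s)}\le2u_i^{(s)}+3$ for $s<\tau$. Starting from $u^{(0)}=0$, Lemma~\ref{lem:step} shows that $u^{(s)}\in\cone$ for all $s\le\tau$. In particular $\Delta Q\le nRu_i^{(\tau)}/K$ for every $i$.

By the definition of $h$, there are $hn$ disjoint pairs $(i,i')$ such that $y_i=j$, $y_{i'}=-j$, and both samples belong to the same client. Fix one pair. By monotonicity there is $p\in\{0,\dots,\tau\}$ such that this client's filter is active on $-j\bmu$ for $s<p$ and on $j\bmu$ for $p\le s<\tau$. As $u_{i'}^{(p)}\ge u_i^{(p)}/R$ and $u_i^{(\tau)}\ge u_i^{(p)}$, the pair contributes to \eqref{eq:dgamma} at least
\[
\frac{u_{i'}^{(p)}+u_i^{(\tau)}-u_i^{(p)}}{K}\ge\frac{u_i^{(\tau)}}{KR}\ge\frac{\Delta Q}{nR^2}.
\]
Summing over the pairs proves (c).

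Now let $t\ge T_1$. By (b) and \ref{e:init}, $\Gamma^{(t)}\ge n/(75\tau)\ge2|\ip{\bw_{j,r}^{(0)}}{\bmu}|/\nrm{\bmu}^2$. Therefore
\begin{equation}\label{eq:aligned}
\tfrac12\Gamma^{(t)}\nrm{\bmu}^2\le\ip{\bw_{j,r}^{(t)}}{j\bmu}\le2\Gamma^{(t)}\nrm{\bmu}^2 .
\end{equation}
So (a) applies in every round $t\ge T_1$, and in all rounds if $r\in A_j$. In rounds $t<T_1$, averaging (b) and (c) gives $\Delta\Gamma\ge\theta\Delta Q/(2R^2)$. Summing over rounds,
\[
\Gamma^{(T)}\ge\frac{\vartheta Q^{(T)}}{2R^2}\ge\frac{\vartheta n\alpha_T}{6R^2}.
\]
Also $\Gamma^{(T)}\le\sum_ia_i^{(T)}\le Rn\alpha_T$ by \eqref{eq:dgamma}. Inserting both bounds in \eqref{eq:aligned} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
By \ref{e:data} and Gershgorin's theorem, the Gram matrix of the $\bxi_i$ has its eigenvalues in $[1-\kappa,1+\kappa]$. Hence
\[
\tfrac12\nrm{\rho}\le\Big\|\sum_i\rho_iy_i\bxi_i\Big\|\le2\nrm{\rho}\qquad\text{for all }\rho\in\mathbb{R}^n .
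\]
By \ref{e:init} and $\alpha_T\ge1/(25\tau)$, each initial filter has norm at most $\alpha_T\sqrt n/80$. Apply Proposition~\ref{prop:dec} at $(T,0)$. All coefficients lie in $[0,R\alpha_T]$, which gives the first claim.

For the second, $\bP\overline{\bw}^{(T)}=\bP\overline{\bw}^{(0)}+\sum_i\bar\rho_iy_i\bxi_i$, where $m\bar\rho_i$ is the sum of the coefficients $\rho_i\ge0$ over all $2m$ filters. By Lemma~\ref{lem:balance} and Proposition~\ref{prop:dec}, the filters $(y_i,r)$ with $r\in S_i$ have $\rho_i=a_i^{(T)}$. Thus $\bar\rho_i\ge\alpha_T/3$, and $\nrm{\bP\overline{\bw}^{(T)}}\ge(\frac16-\frac1{40})\alpha_T\sqrt n\ge\frac18\alpha_T\sqrt n$. \qed

\subsection{Test Error Upper Bound}
Fix training data and an initialization in the event of Lemma~\ref{lem:event}, and drop the superscript $T$. Probabilities now refer to a fresh test point. Condition on its label being $j$, and put
\[
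M_j:=\frac1m\sum_r\ip{\bw_{j,r}}{j\bmu},\qquad X_r:=\ip{\bw_{-j,r}}{\bxi}.
\]
By Lemma~\ref{lem:signal}, all filters are aligned and $M_j\ge\theta_jn\alpha_T\snr^2/(12R^2)$. In particular the signal patch contributes nothing to $F_{-j}$, so
\[
yf(\bW,\bx)\ge M_j-\frac1m\sum_r|X_r| .
\]
By Lemma~\ref{lem:noise}, each $X_r$ is a centered Gaussian with standard deviation at most $v:=3R\alpha_T\sqrt{n/d}$. Hence $\mathbb{E}\,e^{X_r^2/(4v^2)}\le\sqrt2$. Markov's inequality and the convexity of $x\mapsto e^{x^2/(4v^2)}$ give
\[
\mathbb{P}\big(yf(\bW,\bx)\le0\mid y=j\big)
\le e^{-M_j^2/(4v^2)}\,\frac1m\sum_r\mathbb{E}\,e^{X_r^2/(4v^2)}
\le\sqrt2\exp\Big(-\frac{nd\,\theta_j^2\,\snr^4}{(72R^3)^2}\Big).
\]
Averaging over $j$ proves the upper bound in \eqref{eq:two} with $2c_2=(72R^3)^{-2}$.

For part~2, take $c_3=2/\sqrt{c_2}$. Since $\theta_j\ge1/3$ by \ref{e:align}, we have $c_2nd\,\theta_j^2\snr^4\ge4/9>\log\sqrt2$. Half of the exponent therefore absorbs the factor $\sqrt2$. The last inequality of part~2 holds because $d\ge C$ gives $c_2d^2\ge1$ for large $C$.

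\subsection{Test Error Lower Bound}
Since $\sigma(z)-\sigma(-z)=z$, we have $f(\bW,\bx)-f(\bW,-\bx)=\ip{\overline{\bw}}{y\bmu+\bxi}$. The margins of the points $(\bx,y)$ and $(-\bx,-y)$ therefore add up to
\[
\ip{\overline{\bw}}{\bmu}+y\ip{\overline{\bw}}{\bxi}.
\]
When this sum is negative, at least one of the two points is misclassified. Both points have law $\mathcal{D}$, and $y\ip{\overline{\bw}}{\bxi}\sim\mathcal{N}(0,\nrm{\bP\overline{\bw}}^2/d)$. Lemma~\ref{lem:signal} gives $\ip{\overline{\bw}}{\bmu}=M_{+1}+M_{-1}\le4Rn\alpha_T\snr^2$. Together with Lemma~\ref{lem:noise}, this yields
\[
2\err(\bW)\ge\Phi\Big(-\frac{\sqrt d\,\ip{\overline{\bw}}{\bmu}}{\nrm{\bP\overline{\bw}}}\Big)\ge\Phi\big(-32R\sqrt{nd}\,\snr^2\big).
\]
This is the lower bound in \eqref{eq:two} with $c_1=32R$. Part~1 follows from $\Phi(-1/4)>0.4$. \qed

\end{document}
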